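# Exact Unlearning of Gibbs Algorithms by Fine-Tuning: One Model Is Not Enough, Four Are

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dataset can be removed from a Gibbs probability measure by an explicit reweighting. A learner, however, holds only models drawn from that measure. This paper determines when such models can be turned into an exact draw from the retrained measure by fine-tuning, that is, by running black-box reversible Markov chains with relaxation time at most $t$. Neither convexity nor any bound on the dimension is assumed. With one stored model, fine-tuning is useless: on every instance, every exact procedure retrains at least as often as a simple rejection rule. With four stored models, any dataset can be unlearned exactly with an expected number $p$ of retrainings, for any $p>0$. The number of steps is linear in $t$ and polynomial in $1/p$ and in the weight of the dataset. The obstruction for one model is shown to be the normalizing constant of the reweighting. If this constant is known within relative error $\eta$ and retraining costs $T$ steps, then the minimax cost of unlearning a dataset of weight $\beta\le1$ is $\Theta(\eta T+\beta\sqrt{tT})$.

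## I. Introduction

When training data must be erased, *exact unlearning* asks for a model with the same distribution as one trained without those data [3], [4]. Retraining achieves this, so the purpose of an unlearning method is to be cheaper. For Gibbs algorithms, Bermudez, Perlaza and Esnaola [1], [2] showed that the retrained measure is a reweighting of the trained measure that involves only the erased data. Bayesian counterparts appear in [5], [6]. These are identities between measures, and they leave open whether an exactly distributed *model* can be obtained without retraining.

For sampled models, the available methods are approximate [7], [8], require a sparse graphical structure with weak interactions [10], or follow the verify-and-recompute principle of Ullah et al. [9]. Applied to the output of a Gibbs algorithm, this principle is rejection sampling, which almost always retrains once the erased data have a substantial effect. The information that an unlearner must store is studied in [11].

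In simulation, exact stationarity cannot be detected for arbitrary unknown chains [12]. General perfect samplers therefore use additional structure, such as uniform ergodicity [13] or exhaustive computation on a finite space [14]. A spectral gap alone provides neither.

The main contribution of this work is an exact unlearning method that needs only a spectral gap, together with lower bounds that identify the resources involved:

- With one model, rejection sampling cannot be improved on any instance (Theorem 1).
- With four models, retraining can be made arbitrarily rare at polynomial cost, however large the erased dataset is (Theorem 2).
- With one model and a bound on the normalizing constant, the optimal cost is determined up to constant factors (Theorems 3 and 4).

Several known ideas are used. The walk in Theorem 3 is a truncation of Liggett's extra head scheme [15]–[17], which is exact but has infinite mean duration. The mass lost by truncation is restored by Lemma 1, which extends linear Bernoulli factories [18], [19] from independent samples to one sample and a Markov chain. Its proof uses the tree orientation behind cuckoo hashing [20] and the expander walk bound [21]. The insertion of a sample at a random position of a path is taken from [22].

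Sections II and III present the setting. Section IV states and proves the results, and Section V discusses their limits.

## II. Supervised Machine Learning

Let $\mathcal M$ be a standard Borel space of models, $\mathcal Z$ a set of data points, and $\ell:\mathcal Z\times\mathcal M\to[0,\infty)$ a measurable loss function. The training dataset consists of a dataset $\boldsymbol z_1\in\mathcal Z^{n_1}$ to be unlearned and a dataset $\boldsymbol z_2\in\mathcal Z^{n_2}$ to be retained. Let $n_0\triangleq n_1+n_2$, and define the empirical risks

$$\mathsf L_i(\theta)\triangleq\frac1{n_i}\sum_{j=1}^{n_i}\ell(z_{i,j},\theta),\qquad i\in\{1,2\}.$$

For a measure $\pi$ and a function $f$, the integral is denoted by $\pi(f)$ and the measure with density $f$ by $f\pi$. For a Markov kernel $K$ reversible with respect to $\pi$, the operator norm on the mean-zero functions of $L^2(\pi)$ is denoted by $\|K\|_0$.

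Some operations below may return nothing. The *law* of such an operation is the sub-probability measure of the value it returns. The constant $C$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## III. Gibbs Algorithms

Fix a reference probability measure $Q$ and a regularization factor $\lambda_0>0$. Let

$$F\triangleq\frac{n_1}{n_0\lambda_0}\mathsf L_1,\qquad g\triangleq e^{-F},$$

and assume that $0\le F\le\beta$. The number $\beta$ is called the *weight* of the request. For a loss in $[0,1]$, it is $n_1/(n_0\lambda_0)$. The reweighted Gibbs measures of [1] are

$$P_w\ \propto\ \exp\Big(-wF-\frac{n_2}{n_0\lambda_0}\mathsf L_2\Big)Q,\qquad w\in[0,1].$$

The trained algorithm is $\mu\triangleq P_1$ and the retrained algorithm is $\nu\triangleq P_0$. Thus $P_w\propto g^w\nu$, and the unlearning identity [1, Theorem 1] reads

$$\mu=\frac{g\,\nu}{m},\qquad m\triangleq\nu(g)\in[e^{-\beta},1].\tag{1}$$

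The number $m$ is called the *normalizer*.

Fine-tuning is represented by Markov kernels $K_w$, measurable in $w$, such as Metropolis-adjusted Langevin kernels. For some integer $t\ge2$, it is assumed that

$$K_w\text{ is reversible with respect to }P_w,\qquad\|K_w\|_0\le1-1/t.\tag{2}$$

In particular, $\|K_w^t\|_0\le e^{-1}<1/2$. Condition (2) does not bound the time needed from a cold start, so retraining may cost far more than $t$ steps.

Two elementary methods serve as benchmarks. First, $s$ steps of $K_0$ bring $\mu$ within total variation distance $e^{\beta/2-s/t}$ of $\nu$. Approximate unlearning is therefore cheap.

Second, the *rejection rule* keeps $\theta\sim\mu$ with probability $e^{-\beta}/g(\theta)$ and retrains otherwise. By (1), it is exact, and it retrains with probability $1-e^{-\beta}/m$.

## IV. Main Results

The parameters $\beta$ and $t$ are fixed and known.

**Definition 1 (Instance).** An instance consists of a space $\mathcal M$, a probability measure $\nu$, a function $F:\mathcal M\to[0,\beta]$, kernels satisfying (2) for $P_w\propto e^{-wF}\nu$, and a measurable read-out $\phi:\mathcal M\to\mathbb R^{\mathbb N}$.

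Every instance is an unlearning problem as in Section III, with $Q=\nu$ and zero loss on $\boldsymbol z_2$. The read-out may contain losses, gradients or parameters.

**Definition 2 (Procedure).** A $j$-model procedure starts with $j$ independent models of law $\mu$. It observes $F(\theta)$ and $\phi(\theta)$ for every model $\theta$ that it holds. Using these observations and private randomness, it adaptively performs two kinds of operations:

- a *step* adds a draw from $K_w(\theta,\cdot)$, for a chosen $w$ and a held model $\theta$;
- a *retraining* adds an independent draw from $\nu$.

It then returns one of its models. It is *exact* on an instance if it halts almost surely and the returned model has law $\nu$. The expected numbers of steps and retrainings are denoted by $s$ and $r$. If a retraining costs $T$ steps, the *cost* is $s+rT$.

**Theorem 1.** *Fix an instance with normalizer $m$, and let $c\in[e^{-\beta},m]$ and $\varepsilon\ge0$. Assume that, on every instance whose normalizer lies in $[c,m]$, a one-model procedure halts almost surely with output law at most $e^{\varepsilon}$ times the retrained measure. Then, on the fixed instance, it avoids retraining with probability at most $e^{\varepsilon}c/m$.*

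*Proof:* See Section IV-A. ∎

For $c=e^{-\beta}$ and $\varepsilon=0$, the bound is attained by the rejection rule. Hence no amount of fine-tuning reduces the probability of retraining, on any instance. The case $\varepsilon>0$ covers pure certified removal [23].

The next theorem is the main result. It shows that three additional models remove the obstruction.

**Theorem 2.** *Let $k=\lceil\beta/\log2\rceil$ and $p\in(0,1]$. There is a four-model procedure that is exact on every instance and satisfies*

$$r\le p,\qquad s\le C\,t\,\frac{k^3}{p^2}\Big(k+\log\frac1p\Big).$$

*Proof:* See Section IV-C. ∎

For $T\ge k^4t$, the choice $p=(k^4t/T)^{1/3}$ gives cost $k^{4/3}t^{1/3}T^{2/3}$, up to a logarithmic factor. Storage alone cannot achieve this. Without steps, $j$ models avoid retraining with probability at most $\int\min\{j\,\mathrm d\mu,\mathrm d\nu\}$. If $F\in\{0,\beta\}$ and $\nu(F=0)=e^{-\beta/2}$, this is at most $(j+1)e^{-\beta/2}$.

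The additional models are trained before the request is known, and they can be reused. Consider nonadaptive requests of weight at most $\log2$, with (2) valid for their unions. Apply Theorem 2 to the accumulated requests with $p=1/k$, and renew the four models every $k=\lceil(T/t)^{1/7}\rceil$ requests. Each released model then has exactly the retrained law, at amortized cost

$$O(tk^6+T/k)=O(t^{1/7}T^{6/7}),$$

which includes the renewals. In this scheme, the stored models and the erased data are kept until the next renewal.

The remaining results concern procedures that store nothing but the current model. They show that the bound $c/m$ of Theorem 1 can be approached, and at what price.

**Theorem 3.** *Let $c\in[e^{-\beta},1]$ and let $M\ge4e^{\beta}$ be an integer. There is a one-model procedure that is exact on every instance with $m\ge c$ and satisfies*

$$r\le1-\frac cm+\frac{4\beta}{Mm},\qquad s\le\frac{C\beta Mt}{m}.$$

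*Proof:* See Section IV-D. ∎

**Theorem 4.** *There is an instance with $m=(1+e^{-\beta})/2$ with the following property. Every one-model procedure that is exact on all instances with this normalizer satisfies, on that instance, either $s=\infty$ or*

$$\tanh(\beta/2)\le5r+2\sqrt{rs/t}.$$

*Proof:* See Section IV-E. ∎

**Corollary 1.** *Let $\beta\le1$, $T\ge t$ and $0\le\eta\le1-e^{-\beta}$. Among exact one-model procedures that are given a number $c$ with $(1-\eta)m\le c\le m$, the minimax cost is*

$$\Theta\big(\eta T+\beta\sqrt{tT}\big).$$

*Proof:* For the upper bound, apply Theorem 3 with $\max\{c,e^{-\beta}\}$ and $M=12\lceil\sqrt{T/t}\,\rceil$. Theorem 1 with $F\equiv0$ and $c=1-\eta$ gives $r\ge\eta$. Finally,

$$5r+2\sqrt{rs/t}\le\frac{6(s+rT)}{\sqrt{tT}},$$

so Theorem 4 gives cost at least $\tanh(\beta/2)\sqrt{tT}/6$. ∎

### A. Proof of Theorem 1

The fixed instance is embedded as a rare region of a larger instance, in which that region has too much mass before unlearning.

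Fix $n\ge1$. Let $E_n$ be the event that, on the fixed instance, the procedure halts after at most $n$ steps and no retraining. Let $R=n+1$. For small $\gamma>0$, let $\pi_i\propto\gamma^i$ be a probability vector on the *levels* $0,\dots,R$.

The new space is $\{*\}\cup(\mathcal M\times\{1,\dots,R\})$. Its retrained measure gives mass $\pi_0$ to $*$ and equals $\pi_i\nu$ on level $i\ge1$. On these levels, $F$ and $\phi$ are those of the first coordinate. Set $F(*)=-\log c$ and $\phi(*)=0$. The new normalizer is

$$m'=\pi_0c+(1-\pi_0)m\in[c,m].$$

The new reweighted measure is the image of $P_w\otimes\pi^w$ under the map that collapses level $0$ to $*$. Here $\pi^w$ is proportional to $c^w\pi_0$ at level $0$ and to $\nu(g^w)\pi_i$ at level $i\ge1$.

Let $B_w$ be the kernel on levels that moves down with probability $2/3$ if $i\ge1$, moves up with probability $\frac23\pi^w_{i+1}/\pi^w_i$ if $i<R$, and stays otherwise. It is reversible with respect to $\pi^w$. As $\gamma\to0$, it converges uniformly in $w$ to a triangular matrix whose eigenvalues are $1$, which is simple, and $1/3$. Hence $\|B_w\|_0\le1/2\le1-1/t$ for small $\gamma$.

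The new kernel lifts $*$ to level $0$ with a first coordinate drawn from $P_w$, applies $K_w\otimes B_w$, and collapses level $0$. It equals $J^*(K_w\otimes B_w)J$, where $J$ is the isometry given by composition with the collapse. It therefore satisfies (2).

On levels $i\ge1$, the new trained measure is $(m/m')\pi_i\mu$. Transitions between these levels do not depend on $w$, are reversible with respect to $\pi$, and are not observed.

Consider a run in $E_n$. Its models form a tree with at most $n$ edges. Assign positive levels to these models, with level $i_0$ for the initial one. The probability of the resulting run on the new instance is its probability on the fixed instance, multiplied by $(m/m')\pi_{i_0}$ and by the level transition probabilities along the edges.

Sum this factor over all assignments that place the returned model at level $R$. By reversibility, the tree can be re-rooted at that model. Since $n$ edges cannot connect level $R$ to level $0$, the sum is $(m/m')\pi_R$. The guarantee on the new instance gives

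$$\frac m{m'}\,\pi_R\Pr[E_n]\le e^{\varepsilon}\pi_R.$$

Letting $\gamma\to0$, so that $m'\to c$, and then $n\to\infty$ completes the proof. ∎

### B. Amplifying a Rare Event from One Sample

Both algorithms first produce a multiple of the target measure minus a small defect. The following lemma allows a branch of small probability to supply this defect exactly. A *test* is a randomized operation that, given a state, returns a value or nothing.

**Lemma 1.** *Let $H$ be reversible with respect to $\pi$, with $\|H\|_0\le\rho$ and a fixed cost per application. Consider a test whose law on an input drawn from $\pi$ is $\Lambda$, of total mass $\delta$. Let $u(x)$ be the expected cost of the test at $x$ plus the cost of two applications of $H$. Let $M\ge2$ be an integer with*

$$M(\delta+\rho^2)\le1/2.$$

*Then one draw from $\pi$ suffices to return a value with law exactly $\frac M2\Lambda$, at expected cost at most $2M\pi(u)+2M^2\rho^2\|u\|_\infty$.*

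*Proof:* Place the draw at the root $o$ of the infinite $M$-regular tree. Moving away from $o$, give each edge a state by applying $H$ to the state of its parent vertex. Give each vertex a state by applying $H$ to the state of its parent edge. Run the test independently at each edge, and call the edge *open* if a value is returned.

The algorithm generates only the edges incident to the open cluster of $o$. It then chooses a uniform vertex $v$ of this cluster. If $v=o$, it returns nothing. Otherwise, it returns the value of the first edge on the path from $o$ to $v$.

*Cost.* Let $D(x)$ be the probability that the test returns a value at $x$, and let $G=\sqrt D\,H^2\sqrt D$ on $L^2(\pi)$. Splitting $H^2$ into its actions on constants and on mean-zero functions gives

$$\|G\|\le\delta+\rho^2\le\frac1{2M},\qquad\|\sqrt D\,H^2u\|_2\le\sqrt\delta\,\pi(u)+\rho^2\|u\|_\infty.$$

Along a path from $o$, the edge states form a stationary chain with kernel $H^2$. An edge is generated only if all preceding edges are open. The expected cost is thus at most

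$$M\pi(u)+\sum_{j\ge1}M^{j+1}\big\langle\sqrt D,\,G^{j-1}\sqrt D\,H^2u\big\rangle\le M\pi(u)+2M^2\big(\delta\,\pi(u)+\rho^2\|u\|_\infty\big).$$

This gives the stated bound. The same calculation with $u\equiv1$ shows that the cluster is almost surely finite.

*Law.* Fix an edge $e=\{o,o'\}$. Let $n$ and $n'$ be the numbers of vertices in the open clusters of $o$ and $o'$ after $e$ is removed. If $e$ is open, its value is returned with probability $n'/(n+n')$.

By reversibility, given the state of $e$ and the outcome of its test, the two sides of $e$ are independent and identically distributed. The conditional mean of $n'/(n+n')$ is therefore $1/2$. The state of $e$ has law $\pi$, so each of the $M$ edges at $o$ contributes $\Lambda/2$. ∎

On a one-point space with $M=4$, Lemma 1 turns a coin of unknown bias $y\le1/8$ into a coin of bias $2y$, using at most eight flips on average.

### C. Proof of Theorem 2

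The weight of $\boldsymbol z_1$ is lowered in $k$ stages. One model is transported through these stages. The second estimates the normalizers, the third checks the estimates, and the fourth is a spare used in Lemma 1. The procedure may *abandon* at any point, in which case it retrains and returns the result.

*1) Notation.* Let

$$f=g^{1/k}\in[1/2,1],\qquad\nu_j=P_{1-j/k},\qquad H_j=K_{1-j/k}^t,\qquad m_j=\nu_j(f).$$

Then $\nu_0=\mu$, $\nu_k=\nu$ and $\nu_{j-1}=f\nu_j/m_j$. For a sufficiently small absolute constant $c_0$, set

$$\alpha=1/\lceil32k/p\rceil,\qquad M=32/\alpha,\qquad\delta=c_0\,\alpha\,4^{-k}.$$

Let $\mathbb P_j$ be the law of a stationary $H_j$-path $\boldsymbol x=(x_1,\dots,x_N)$, and let $\bar f(\boldsymbol x)$ be the average of $f$ along it.

Hoeffding's inequality for Markov chains [24, Theorem 1] is used in the following form. For a stationary chain with $\|H\|_0\le\rho$ and a function with values in an interval of length $l$, the average of $N$ terms deviates from its mean by more than $\alpha$ with probability at most $2\exp\big(-\frac{1-\rho}{1+\rho}\frac{2N\alpha^2}{l^2}\big)$. Hence some $N=O\big(\alpha^{-2}(k+\log(1/\alpha))\big)$ with $N\ge M$ ensures

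$$\mathbb P_j\big[|\bar f-m_j|>\alpha\big]\le\frac{\delta}{k2^k}.\tag{3}$$

*2) Estimating and checking.* An *estimate* from a model $\theta$ is a vector $\boldsymbol a\in[1/2,1]^k$, where $a_j$ is the average of $f$ along an $H_j$-path of $N$ models started at $\theta$. The $k$ paths are independent given $\theta$. Let $\omega$ be the law of $\boldsymbol a$ when $\theta\sim\mu$.

Call $\boldsymbol a$ *accurate* if $|a_j-m_j|\le\alpha$ for all $j$. Since $\mu\le2^k\nu_j$, it follows from (3) that an estimate is inaccurate with probability at most $\delta$.

The procedure computes estimates $\boldsymbol a$ and $\boldsymbol a'$ from the second and third models. It abandons unless $\|\boldsymbol a-\boldsymbol a'\|_\infty\le2\alpha$. It then discards $\boldsymbol a'$ and these two models.

Let $\chi(\boldsymbol a)$ be the probability of passing this check given $\boldsymbol a$. Define

$$\underline a_j=a_j-3\alpha>0,\qquad\psi_j(\boldsymbol a)=\chi(\boldsymbol a)\prod_{i=1}^j\frac{\underline a_i}{m_i},\qquad Z_j=\omega(\psi_j).$$

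Then

$$\psi_j\le1\ \text{ everywhere},\qquad Z_j\ge1-p/2\ge1/2.\tag{4}$$

Indeed, if $a_i\le m_i+3\alpha$ for all $i$, every factor of $\psi_j$ is at most one. Otherwise, the check can be passed only with an inaccurate $\boldsymbol a'$, so $\psi_j\le\delta2^k\le1$. For the second bound, accurate estimates contribute at least

$$(1-\delta)^2(1-8\alpha)^k\ge1-2\delta-8k\alpha\ge1-p/2.$$

*3) The stages.* The following invariant is maintained. After stage $j$, on the event that the procedure has not abandoned, the current model, the estimate and the spare have joint law

$$\nu_j\otimes(\psi_j\omega)\otimes\mu.\tag{5}$$

This holds for $j=0$.

At stage $j\ge1$, place the current model at a uniform position in $\{1,\dots,N\}$, and complete a path $\boldsymbol x$ by running $H_j$ in both directions. By reversibility, the path has law $\bar f\,\mathbb P_j/m_j$. Take the *main branch* with probability $\min\{\underline a_j,\bar f-\alpha\}/\bar f$, take the *repair branch* with probability $\alpha/\bar f$, and abandon otherwise.

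In the main branch, the spare is untouched and $(\boldsymbol x,\boldsymbol a)$ has law

$$\frac{\psi_{j-1}}{m_j}\,\min\{\underline a_j,\bar f-\alpha\}\ (\mathbb P_j\otimes\omega).\tag{6}$$

In the repair branch, the estimate is discarded. This branch has probability $\alpha Z_{j-1}/m_j$. Conditionally on it, $x_1$ and the spare have law $\nu_j\otimes\mu$. Apply Lemma 1 to this pair, with kernel $(H_j\otimes H_0)^{\lceil\log_2M\rceil}$, so that $\rho\le1/M$.

The test is the following. Given $(\theta,\theta')$, draw a new $H_j$-path $\boldsymbol x$ from $\theta$ and a new coordinate $a_j$ from $\theta'$. Return $(\boldsymbol x,a_j,\theta')$ with probability $(\underline a_j-\bar f(\boldsymbol x)+\alpha)_+$.

A value is returned only if $a_j-\bar f>2\alpha$, which has probability at most $2\delta$. The condition of Lemma 1 therefore holds.

If Lemma 1 returns nothing, abandon. Otherwise, generate the other coordinates of $\boldsymbol a$ from the returned $\theta'$. Keep the result with probability

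$$\zeta(\boldsymbol a)=\frac{\psi_{j-1}(\boldsymbol a)}{16Z_{j-1}},\tag{7}$$

which is at most $1/8$ by (4), and abandon if it is not kept. Finally, draw a fresh spare from $\mu$. Since $\alpha M/2=16$, this branch yields $(\boldsymbol x,\boldsymbol a)$ with law

$$\frac{\psi_{j-1}}{m_j}\,(\underline a_j-\bar f+\alpha)_+\ (\mathbb P_j\otimes\omega).\tag{8}$$

The sum of (6) and (8) is $\mathbb P_j\otimes(\psi_j\omega)$. Taking $x_1$ as the current model gives (5).

After stage $k$, the current model is returned. It has law $Z_k\nu$, and abandoning contributes $(1-Z_k)\nu$. The procedure is therefore exact.

*4) Implementing the repair.* A fresh draw from $\mu$ is obtained by retraining and accepting with probability $g$. This takes $1/m\le2^k$ retrainings on average.

To generate the coin in (7), let $v(\boldsymbol a)=\chi(\boldsymbol a)\prod_{i<j}\underline a_i$. The unknown normalizers cancel:

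$$\zeta(\boldsymbol a)=\frac{v(\boldsymbol a)}{16\,\omega(v)},\qquad\omega(v)=Z_{j-1}\prod_{i<j}m_i\ge2^{-k}.$$

One fresh estimate gives a coin of bias $v(\boldsymbol a)/16$. Two fresh estimates give a coin of bias $\omega(v)$. Repeatedly flip a uniformly chosen one of these two coins until heads appears, which takes at most $2^{k+1}$ rounds on average. The first coin wins with probability $y=\zeta/(1+\zeta)\le1/8$.

Lemma 1 now provides coins of bias $2y$. Draw $i\ge1$ with probability $2^{-i}$, and accept if $i$ such coins all show heads. The acceptance probability is $\sum_{i\ge1}y^i=\zeta$.

Thus, after Lemma 1 has returned a value, completing the repair takes $O(4^k)$ retrainings and $O(2^kkNt)$ steps on average.

*5) Cost.* At each stage, Lemma 1 is called and returns a value with probability at most $2\alpha\cdot\frac M2\cdot2\delta=64\delta$. For small $c_0$, it follows that

$$r\le p/2+O(k\delta4^k)\le p.$$

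The initial estimates and the paths use $O(kNt)$ steps. At each stage, the repair branch has probability at most $2\alpha$, and its call to Lemma 1 uses $O(MNt)$ steps on average. Completing the repairs adds $O(\delta2^kk^2Nt)$ steps. Hence $s=O(kNt)$, which is the stated bound. ∎

### D. Proof of Theorem 3

*1) Splitting the input.* Let $h=\min\{1,2\beta\}$ and $\alpha=2/M$. Define a function $f$ and a number $d$ by

$$g=(1-h)+h\alpha+hf,\qquad c=(1-h)+h\alpha+hd.$$

Both $g$ and $c$ are at least $e^{-\beta}\ge1-\beta$, and $\alpha\le e^{-\beta}/2$. Hence $f$ and $d$ take values in $[0,1]$. Moreover, $c\le m$ gives $d\le\nu(f)$.

Given $\theta\sim\mu$, choose one of three branches with probabilities $(1-h)/g$, $h\alpha/g$ and $hf/g$. In these branches, the model has respective laws

$$\frac{1-h}m\,\nu,\qquad\frac{h\alpha}m\,\nu,\qquad\frac hm\,f\nu.\tag{9}$$

The first branch returns the model unchanged.

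*2) Two walks.* Let $H=K_0^t$ and $b=24M$. Let $(X_i)_{i\in\mathbb Z}$ be a stationary $H$-chain. Given the chain, let $A_i$ and $B_i$ be independent Bernoulli variables with means $f(X_i)$ and $d$. Define

$$S_j=\sum_{i=1}^j(A_i-B_i),\qquad\sigma=\min\{j\ge1:S_j\notin(0,b)\},\qquad\tau=\min\{\sigma,b^2\}.$$

Define $S'_j$, $\sigma'$ and $\tau'$ in the same way, with $A$ and $B$ exchanged.

For either walk, every integer $v$ and every measurable set $E$,

$$\sum_{j\ge1}\Pr[\sigma\ge j,\ S_j=v,\ X_{j+1}\in E]\le\nu(E).\tag{10}$$

To see this, shift the $j$-th event so that its walk ends at time $0$. The shifted events are disjoint. Indeed, if walks started at times $i<i'$ both had value $v$ at time $0$, the first would have had value $0$ at time $i'-1$ and would have stopped.

Summing (10) over $v=1,\dots,b-1$ gives

$$\mathbb E\sigma\le b,\qquad\mathbb E\sigma'\le b.\tag{11}$$

*3) The third branch.* Set $X_1=\theta$ and $A_1=1$, and simulate the first walk until time $\tau$. Return $X_\tau$ if $S_\tau=0$, and return nothing otherwise. The input law in (9) is $\frac hm\Pr[A_1=1,X_1\in\cdot\,]$.

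Reversing the first $j$ triples $(X_i,A_i,B_i)$ preserves their law. If $S_j=0$, the second walk of the reversed sequence takes the values $S_{j-1},\dots,S_1,0$. Therefore,

$$\Pr[A_1=1,\sigma=j,S_j=0,X_j\in E]=\Pr[B_1=1,\sigma'=j,S'_j=0,X_1\in E].$$

For $j\ge2$, the conditions on $A_1$ and $B_1$ are automatic. For $j=1$, both events require $A_1=B_1=1$.

Summing over $j\le b^2$ shows that the third branch has output law

$$\frac hm\,(d-D)\,\nu,\qquad D(x)\triangleq\Pr[S'_{\tau'}>0\mid X_1=x].\tag{12}$$

*4) The defect is small.* Let $\varphi=\sum_{n\ge0}H^n(f-\nu(f))$. Then

$$\|\varphi\|_2\le1,\qquad\nu(\varphi)=0,\qquad\varphi-H\varphi=f-\nu(f).$$

The process $S'_j-\varphi(X_{j+1})$ has conditional increments of mean $d-\nu(f)\le0$, for the filtration generated by $X_{\le j+1}$, $A_{\le j}$ and $B_{\le j}$. Optional stopping at the bounded time $\tau'$ gives

$$\mathbb ES'_{\tau'}\le\mathbb E\varphi(X_{\tau'+1}).$$

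The walk stops at one of the values $-1,0,b$, or at time $b^2$. By (10) and stationarity, the law of $X_{\tau'+1}$ is at most $4\nu$. Hence $\mathbb ES'_{\tau'}\le4$. Since $S'_{\tau'}\ge-1$, it follows that $\Pr[S'_{\tau'}=b]\le5/b$. By (11), $\Pr[\sigma'>b^2]\le1/b$. Consequently,

$$\nu(D)\le\frac6b=\frac1{4M}.$$

*5) The second branch.* Conditionally on this branch, the model has law $\nu$. Apply Lemma 1 with kernel $H^{\lceil\log_2b\rceil}$, so that $\rho\le1/b$. The test runs the second walk from $x$ and returns $x$ if $S'_{\tau'}>0$. Its law is $D\nu$, and the condition of Lemma 1 holds. Since $\alpha M/2=1$, the branch has output law $\frac hmD\nu$.

Together with (9) and (12), this shows that the three branches return the law

$$\frac{1-h+hd}{m}\,\nu=\frac{c-h\alpha}{m}\,\nu.$$

Retraining whenever nothing is returned makes the procedure exact. The bound on $r$ follows from $h\alpha\le4\beta/M$.

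By (11), the third branch contributes at most $hbt/m$ steps. In Lemma 1, $\nu(u)=O(bt)$ and $\|u\|_\infty=O(b^2t)$, so the second branch contributes $\frac{h\alpha}mO(M^2t)$ steps. Both terms are $O(\beta Mt/m)$. ∎

### E. Proof of Theorem 4

Exactness for a range of mixing rates is shown to force an identity that extends analytically to a chain that does not mix at all. For that chain, only retraining can remove the bias.

*1) The instances.* Let $\kappa_w=\tanh(w\beta/2)$ and $\kappa=\tanh(\beta/2)$. The models are pairs $(y,x)\in\{-1,1\}^2$, with $F=\beta(1-x)/2$ and read-out $x$. For $|\gamma|<1/2$, let $\nu(y,x)=(1+\gamma yx)/4$. Then $m=(1+e^{-\beta})/2$ and

$$P_w(y,x)=\tfrac14(1+\gamma yx)(1+\kappa_wx).$$

Fix $q\in[0,1/2]$. The kernel $K_w$ is idle with probability $1-2/t$. Otherwise, with probability $q$ it *keeps* $y$ and redraws $x$ from $P_w(\cdot\mid y)$, and with probability $1-q$ it *refreshes* the whole pair from $P_w$. It is reversible, and $\|K_w\|_0\le1-2(1-q)/t\le1-1/t$.

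The instance in the theorem has $\gamma=0$. There, the law of the observations does not depend on $q$, so neither do $r$ and $s$. Assume that both are finite. All expectations below are taken at $\gamma=0$.

Identify the result of an idle step with its parent. The models then form a forest. Tree $0$ is rooted at the initial model, indexed by $i=0$, and each retraining starts another tree. The expected number of vertices is $1+r+2s/t$.

Let $w(i)$ be the weight used to generate vertex $i$, with value $1$ for the initial model and $0$ for a retraining. Set $\xi_i=x_i-\kappa_{w(i)}$. These are martingale differences with $|\xi_i|\le2$ and conditional variance at most one. Let $I$ be the returned vertex.

*2) Differentiating in $\gamma$.* Let $L_\gamma$ be the likelihood ratio of the complete run, including its hidden variables, with respect to $\gamma=0$. A root or a refreshed vertex contributes the factor $1+\gamma y_ix_i$. A kept vertex contributes $(1+\gamma y_ix_i)/(1+\gamma y_i\kappa_{w(i)})$. The derivative of $L_\gamma$ at zero is thus

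$$V=\sum_iy_i\xi_i+\kappa y_0+\sum_{i\text{ refreshed}}\kappa_{w(i)}y_i.$$

Each factor is $1+O(\gamma)$ and has conditional mean one. Since the expected number of factors is finite,

$$\mathbb E\big(\sqrt{L_\gamma}-1\big)^2\le-\mathbb E\log L_\gamma\le C\gamma^2(1+r+2s/t).$$

Hence $(\sqrt{L_\gamma}-1)/\gamma$ is bounded in $L^2$. It converges pointwise to $V/2$, and therefore also in $L^1$. The identity $L-1=2(\sqrt L-1)+(\sqrt L-1)^2$ then gives $(L_\gamma-1)/\gamma\to V$ in $L^1$.

Exactness implies $\mathbb E[y_IL_\gamma]=0$ for every $\gamma$. Therefore $\mathbb E[y_IV]=0$.

*3) Analytic continuation.* Condition on the observations, the idle steps and the private randomness. Their joint law does not depend on $q$. Each edge is then kept independently with probability $q$, and the components of kept edges carry independent uniform signs $y$.

Let $d_i$ be the distance from $i$ to $I$, with $q^{d_i}=0$ when they lie in different trees. Let $\mathcal A$ be the set of non-root vertices on the path from $I$ to its root. The identity $\mathbb E[y_IV]=0$ becomes

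$$\mathbb E\Big[\sum_i\xi_iq^{d_i}+\kappa q^{d_0}+(1-q)\sum_{i\in\mathcal A}\kappa_{w(i)}q^{d_i}\Big]=0.\tag{13}$$

The left side is a power series in $q$ with absolutely summable coefficients. It vanishes on $[0,1/2]$, so it vanishes at $q=1$.

Let $J$ be the index of the tree containing $I$, and let $U_j$ be the sum of $\xi_i$ over tree $j$. At $q=1$, (13) reads $\mathbb EU_J+\kappa\Pr[J=0]=0$. Optional stopping gives $\mathbb EU_0=0$. Hence

$$\kappa\Pr[J=0]=\mathbb E\big[(U_0-U_J)\mathbf 1\{J\ne0\}\big].\tag{14}$$

By orthogonality of martingale differences,

$$\mathbb E\Big[(U_0-\xi_0)^2+\sum_{j\ge1}U_j^2\Big]\le r+2s/t.$$

Moreover, $\Pr[J\ne0]\le r$. Applying the Cauchy–Schwarz inequality to (14) gives

$$\kappa(1-r)\le2r+\sqrt{2r(r+2s/t)}\le(2+\sqrt2)\,r+2\sqrt{rs/t}.$$

Since $\kappa\le1$, the theorem follows. ∎

## V. Conclusions and Final Remarks

The reweighting identity of [1] has been turned into an exact algorithm on trained models, on arbitrary model spaces and under a spectral gap alone. Approximate unlearning needs one model and about $\beta+\log(1/\delta)$ relaxation times for error $\delta$. Exact unlearning behaves differently, because a single model cannot reveal whether it lies in a rare region whose mass must change. Three additional models supply this information. So does the normalizer, in which case the optimal cost for a request of unit weight is of the order of the geometric mean of the relaxation time and the retraining time.

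The lower bounds apply to the black-box procedures of Definition 2. They do not constrain methods that edit parameters directly or exploit a particular structure, such as convexity. The upper bounds require exactly distributed stored models and a valid bound in (2). The exponents in Theorem 2 are not claimed to be optimal, and it remains open whether two or three models suffice.
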